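# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR NEAREST NEIGHBOR REGRESSION ESTIMATES UNDER NONSTATIONARITY AND GEOMETRIC ABSOLUTE REGULARITY

Claude

*Autonomous unpublished manuscript*

## SYNOPTIC ABSTRACT

We give an elementary proof of the central limit theorem of Harel and Puri (1995) for the nearest neighbor regression estimate. As in their theorem, the observations are absolutely regular at a geometric rate, their pair laws approach stationary ones geometrically in total variation, and the conclusion holds at almost every point where the regression function is smooth on the quantile scale. The proof rests on one second moment bound and a telescoping sum of characteristic functions. It also allows a Lipschitz kernel, moments of order $2+\delta$, and all bandwidths with $na_n\to\infty$ and $na_n^5\to0$.

*Key Words and Phrases:* nearest neighbor regression; ranks; absolute regularity; nonstationary sequences; central limit theorem; Lebesgue points.

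## 1. INTRODUCTION

Let $Z_i=(X_i,Y_i)$, $i\ge1$, be random vectors in $\mathbb R^2$. Denote by $H_i$ the law of $Z_i$ and by $H_{i,j}$ that of $(Z_i,Z_j)$. For a signed measure $\mu$, write $|\mu|$ for its variation and $\|\mu\|$ for the total mass of $|\mu|$. We use the coefficient of absolute regularity in its total variation form

$$\beta(\ell)=\tfrac12\sup_{j\ge1}\big\|\mathcal L(Z_{\le j},Z_{\ge j+\ell})-\mathcal L(Z_{\le j})\otimes\mathcal L(Z_{\ge j+\ell})\big\|,\tag{1}$$

where $\mathcal L$ means law, $Z_{\le j}=(Z_1,\dots,Z_j)$ and $Z_{\ge j}=(Z_j,Z_{j+1},\dots)$.

The laws $H_i$ will converge to the law $H$ of a vector $Z=(X,Y)$. Let $F$ be the distribution function of $X$ and $F^{-1}$ its quantile function. Fix Borel versions of $m(x)=E(Y\mid X=x)$ and $\sigma^2(x)=\operatorname{Var}(Y\mid X=x)$. With $\hat F_n$ the empirical distribution function of $X_1,\dots,X_n$, the nearest neighbor estimate of $m(x_0)$ is

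$$\tilde m_n(x_0)=\frac1{na_n}\sum_{i=1}^nY_i\,K\Big(\frac{\hat F_n(x_0)-\hat F_n(X_i)}{a_n}\Big).\tag{2}$$

This estimate goes back to Yang (1981). Its asymptotic normality was established by Stute (1984) for independent data, by Yoshihara (1988) for stationary $\phi$-mixing data, and by Mehra, Ramakrishnaiah and Sudhakara Rao (1991) for stationary strongly mixing data. Harel and Puri (1995, Theorem 46) treated nonstationary absolutely regular sequences.

Their proof is the only one we know in the nonstationary case, and it follows the plan of Stute and Yoshihara. The kernel is expanded to second order. The resulting terms are controlled by fourth moment, tightness and oscillation estimates for the empirical process and by a bound for a $V$-statistic. The leading term is then handled by truncation, a moment inequality for mixing sums, and large and small blocks.

None of these tools is needed here. Our proof has three steps.

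1. The weights in (2) add up to a Riemann sum, so $Y_i$ may be centered at $m(x_0)$.
2. After centering, $\hat F_n$ may be replaced by $F$. To see this we cut the window into cells and use second moments.
3. Observations close in time rarely fall in the window together, so the characteristic function of the remaining sum factors asymptotically, one observation at a time.

Apart from basic measure theory and elementary inequalities, we use only Lebesgue's differentiation theorem and Lévy's continuity theorem.

Several ingredients are borrowed. The Riemann sum is visible in Yang's description of (2) by concomitants. The cells are a one-step form of bracketing; Portier (2021) applies bracketing entropy to nearest neighbor estimates for independent data. The telescoping in step 3 is Lindeberg's method as formulated by Bardet, Doukhan, Lang and Ragache (2008, Lemma 3). For its use with kernel estimates see also Coulon-Prieur and Doukhan (2000) and El Machkouri (2011). Collecting the dependence at all lags in one integrable object is an idea of Viennet (1997), and the Hölder argument in Lemma 14 is that of Yoshihara (1976).

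Our conditions on the kernel, the bandwidths and the responses are

$$K\text{ is Lipschitz},\quad K(u)=0\text{ for }|u|\ge1,\quad\int K(u)\,du=1,\quad\int uK(u)\,du=0,\tag{3}$$

$$na_n\to\infty\quad\text{and}\quad na_n^5\to0,\tag{4}$$

$$\sup_{i\ge1}E|Y_i|^{2+\delta}<\infty\quad\text{for some }0<\delta\le1.\tag{5}$$

The letter $C$ denotes finite constants that do not depend on $n$ or on any summation index.

## 2. WEAK CONVERGENCE OF THE ESTIMATE

### 2.1 Main Theorem.

Put

$$\sigma_0^2=\sigma^2(x_0)\int_{-1}^1K^2(u)\,du.\tag{6}$$

**THEOREM 7.** *Assume (3)–(5). Let $F$ be continuous, and let $P(X_i=X_j)=0$ for $i\ne j$. Suppose there are $0<\rho<1$ and laws $H_\ell^*$, $\ell\ge1$, on $\mathbb R^2\times\mathbb R^2$, each with both marginals equal to $H$, such that*

$$\beta(\ell)\le C\rho^\ell,\qquad\ell\ge1,\tag{8}$$

$$\|H_{i,j}-H^*_{j-i}\|\le C\rho^i,\qquad1\le i<j.\tag{9}$$

*Then for $F$-almost every $x_0$ such that $m\circ F^{-1}$ is twice differentiable at $F(x_0)$,*

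$$(na_n)^{1/2}\{\tilde m_n(x_0)-m(x_0)\}\longrightarrow\mathcal N(0,\sigma_0^2)\quad\text{in law}.\tag{10}$$

**Remark 11.** Theorem 7 contains Theorem 46 of Harel and Puri (1995).

- Their conditions (13) and (14) are (8) and (9), with $\rho$ the larger of their two rates.
- They assume that $H$ and the $H_{i,j}$ have densities, which makes $F$ continuous and excludes ties.
- Their twice continuously differentiable kernel, their condition $na_n^4\to\infty$, $na_n^5\to0$, and their moments of order $5+\delta$ give (3), (4) and (5).
- If $F$ has density $f$, an $F$-null set meets $\{f>0\}$ in a Lebesgue null set. So our conclusion holds for almost all $x_0$ with $f(x_0)>0$, as theirs does.

Their smoothness condition on $m\circ F^{-1}$ is printed as holding near $x_0$. Since this function is defined on $(0,1)$, we read it as holding near $F(x_0)$. Their auxiliary stationary sequence, the continuity of $f$ and the nonnegativity of $K$ are not used.

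**Remark 12.** The covariance estimate (93) of Harel and Puri appears to need a bound on the joint densities of the covariates near $(x_0,x_0)$, which is not among their hypotheses. Lemma 15 below makes such a bound unnecessary at almost every $x_0$.

### 2.2 Application.

In an autoregression, $Y_i=X_{i+1}$, so $H_{i,i+1}$ has no density on $\mathbb R^4$. Theorem 7 does not require one.

**COROLLARY 13.** *Let $\{X_i\}$ be a homogeneous real Markov chain whose transition probabilities $P(x;\cdot)$ have densities, and let $\mu$ be an invariant law. Suppose that $\|P^n(x;\cdot)-\mu\|\le V(x)\rho^n$ for all $x$ and $n\ge1$, where $0<\rho<1$ and $\sup_iEV(X_i)<\infty$. If $Y_i=X_{i+1}$ and (3)–(5) hold, then the conclusion of Theorem 7 holds, with $F$ the distribution function of $\mu$ and $m(x)=\int y\,P(x;dy)$.*

**PROOF.** The transition densities exclude ties and atoms of $\mu$. Also $\|\mathcal L(X_i)-\mu\|\le C\rho^i$. The law $H_{i,j}$ is the image of $\mathcal L(X_i)$ under a Markov kernel depending only on $j-i$. Let $H^*_{j-i}$ be the image of $\mu$ under that kernel. Markov kernels contract total variation, so (9) holds. For $\ell\ge2$ the Markov property gives

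$$2\beta(\ell)\le\sup_jE\|P^{\ell-1}(X_{j+1};\cdot)-\mathcal L(X_{j+\ell})\|\le C\rho^\ell,$$

which is (8). ∎

## 3. AUXILIARY RESULTS

The hypotheses of Theorem 7 are in force from here on. Since $F$ is continuous, $U=F(X)$ is uniform on $(0,1)$ and $X=F^{-1}(U)$ a.s. For $z=(x,y)$ let $w(z)=1+|y|$, and write $(g\otimes g)(z,z')=g(z)g(z')$. Set

$$\Gamma_{i,j}=H_{i,j}-H_i\otimes H_j,\qquad\Gamma^*_\ell=H^*_\ell-H\otimes H,\qquad\epsilon_i=\int w^2\,d|H_i-H|.$$

**LEMMA 14.** *The following three series converge:*

$$\sum_i\epsilon_i,\qquad\sum_\ell\int w\otimes w\,d|\Gamma_\ell^*|,\qquad\sum_{i<j}\int w\otimes w\,d|\Gamma_{i,j}-\Gamma^*_{j-i}|.$$

**PROOF.** By (9), $\|H_i-H\|\le C\rho^i$ and hence $\|\Gamma_{i,j}-\Gamma^*_{j-i}\|\le C\rho^i$. By (8), $\|\Gamma_{i,j}\|\le C\rho^{j-i}$. Letting $i\to\infty$ with $j-i=\ell$ fixed gives $\|\Gamma_\ell^*\|\le C\rho^\ell$. Consequently

$$\|\Gamma_{i,j}-\Gamma^*_{j-i}\|\le C\min(\rho^i,\rho^{j-i})\le C\rho^{j/2}.$$

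The moment bound (5) passes to the limit law $H$. So each term of the three series has the form $\int W\,d|\mu|$ with $\int W^{1+\delta/2}\,d|\mu|\le C$. By Hölder's inequality the term is at most $C\|\mu\|^{\delta/(2+\delta)}$, and these bounds are summable. ∎

Thus $\nu=\sum_\ell(w\otimes w)\,|\Gamma^*_\ell|$ is a finite measure on $\mathbb R^2\times\mathbb R^2$. Let $B(t,a)=\{z:|F(x)-t|\le2a\}$.

**LEMMA 15.** *For Lebesgue almost every $t\in(0,1)$,*

$$\nu\big(B(t,a)\times B(t,a)\big)=o(a)\quad\text{as }a\downarrow0.\tag{16}$$

**PROOF.** Under $H\otimes H$ and under each $H_\ell^*$, both $x$ and $x'$ have distribution function $F$. Moreover $x\ne x'$ a.s.; for $H_\ell^*$ this follows from (9) and the absence of ties. Hence $F(x)\neq F(x')$ a.s., and so $\nu\{F(x)=F(x')\}=0$.

For $k\ge1$ define a measure on $[0,1]$ by

$$\nu_k(A)=\nu\{(z,z'):F(x)\in A,\ |F(x)-F(x')|\le1/k\}.$$

Because $F(X)$ is uniform, $\nu_k$ has a density $d_k$. Its total mass decreases to $\nu\{F(x)=F(x')\}=0$, so $\inf_kd_k=0$ almost everywhere.

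If $4a\le1/k$, the left side of (16) is at most $\nu_k([t-2a,t+2a])$. By Lebesgue's differentiation theorem, its ratio to $4a$ has upper limit at most $d_k(t)$, for every $k$ and almost every $t$. Take the infimum over $k$. ∎

Call $x_0$ *regular* if, with $t=F(x_0)$:

- $0<t<1$ and $x_0=F^{-1}(t)$;
- (16) holds;
- $t$ is a Lebesgue point of the integrable functions $v=\sigma^2\circ F^{-1}$ and $u\mapsto E(w(Z)^{2+\delta}\mid U=u)$.

Since $U$ is uniform, $F$-almost every point is regular. Fix a regular $x_0$ and write

$$a=a_n,\qquad N=na,\qquad J=\{x:|F(x)-t|\le2a\},\qquad B=J\times\mathbb R.$$

Take $n$ so large that $N\ge1$ and $[t-2a,t+2a]\subset(0,1)$. Constants may now depend on $x_0$. The Lebesgue point property and $w\ge1$ give

$$\int_Bw^p\,dH\le Ca,\qquad0\le p\le2+\delta.\tag{17}$$

Lemmas 14 and 15 give

$$\Delta_n:=\sum_{1\le i<j\le n}\int_{B\times B}w\otimes w\,d|\Gamma_{i,j}|\le n\,\nu(B\times B)+C=o(N).\tag{18}$$

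**LEMMA 19.** *If $g_1,\dots,g_M$ are Borel functions with $\sum_k|g_k|\le w1_B$, then*

$$\sum_{k=1}^ME\Big(\sum_{i=1}^ng_k(Z_i)-n\int g_k\,dH\Big)^2\le CN,\tag{20}$$

*where $C$ depends neither on $M$ nor on the $g_k$.*

**PROOF.** We have $\sum_kg_k^2\le w^21_B$ and $\sum_k|g_k\otimes g_k|\le(w\otimes w)1_{B\times B}$. The $M$ variances therefore add up to at most

$$n\int_Bw^2\,dH+\sum_i\epsilon_i+2\Delta_n\le CN.$$

The $M$ biases $\sum_i\int g_k\,d(H_i-H)$ have absolute values adding up to at most $\sum_i\epsilon_i$. Their squares thus add up to at most $C$. ∎

In particular, let $\#(I)$ be the number of $i\le n$ with $X_i\in I$. For every interval $I\subset J$,

$$E\big(\#(I)-nP(X\in I)\big)^2\le CN.\tag{21}$$

## 4. PROOF OF THEOREM 7

Let $x_0$ be regular, and let $r=m\circ F^{-1}$ be twice differentiable at $t=F(x_0)$. Put $m_0=m(x_0)=r(t)$ and

$$\kappa(x)=K\Big(\frac{t-F(x)}a\Big),\qquad\hat\kappa(x)=K\Big(\frac{\hat F_n(x_0)-\hat F_n(x)}a\Big),\qquad\varphi=\hat\kappa-\kappa,$$

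$$T_n=N^{-1/2}\sum_{i=1}^n(Y_i-m_0)\kappa(X_i),\qquad R_n=\sum_{i=1}^n(Y_i-m_0)\varphi(X_i)1_J(X_i).$$

The next three lemmas carry out the three steps listed in the Introduction.

**LEMMA 22.** *With probability tending to one,*

$$\big|N^{1/2}\{\tilde m_n(x_0)-m_0\}-T_n-N^{-1/2}R_n\big|\le CN^{-1/2}.$$

**PROOF.** The intervals $J\cap(-\infty,x_0]$ and $J\cap(x_0,\infty)$ each have $F$-mass $2a$. By (21) and Chebyshev's inequality, with probability $1-O(1/N)$ each contains at least $N$ sample points. On this event $\hat\kappa$, like $\kappa$, vanishes outside $J$, so

$$N\{\tilde m_n(x_0)-m_0\}=N^{1/2}T_n+R_n+m_0\Big(\sum_{i=1}^n\hat\kappa(X_i)-N\Big).$$

As there are no ties, the numbers $n\hat F_n(x_0)-n\hat F_n(X_i)$ are $n$ consecutive integers. On the same event they include every integer in $(-N,N)$. Hence

$$\sum_{i=1}^n\hat\kappa(X_i)=\sum_{k\in\mathbb Z}K(k/N)=N+O(1),$$

because $K$ is Lipschitz, has compact support and integrates to one. ∎

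**LEMMA 23.** $E|R_n|\le C(N^{1/3}+aN^{1/2})=o(N^{1/2})$.

**PROOF.** Let $M=\lceil N^{2/3}\rceil$. Partition $[t-2a,t+2a]$ into $M$ intervals of length $4a/M$. Their inverse images under $F$ are intervals $J_1,\dots,J_M$ which partition $J$. Choose nonrandom points $x_k\in J_k$ and put

$$S_k=\sum_{i=1}^n(Y_i-m_0)1_{J_k}(X_i),\qquad A_k=\sum_{i=1}^nw(Z_i)1_{J_k}(X_i).$$

On $J_k$ the function $\hat F_n$ varies by at most $\#(J_k)/n\le A_k/n$, and $F$ by at most $4a/M$. Since $K$ is Lipschitz,

$$|\varphi(x)-\varphi(x_k)|\le C(A_k/N+1/M),\qquad x\in J_k.$$

Using $|y-m_0|\le Cw(z)$ and $A_k/M\le A_k^2/N+N/M^2$, we obtain

$$|R_n|\le\sum_k|\varphi(x_k)S_k|+\frac CN\sum_kA_k^2+\frac{CN}M.\tag{24}$$

We claim that

$$E\varphi(x_k)^2\le\frac CN,\qquad\sum_kES_k^2\le C\Big(N+\frac{N^2a^2}M\Big),\qquad\sum_kEA_k^2\le C\Big(N+\frac{N^2}M\Big).\tag{25}$$

The first bound follows from (21), since $|\varphi(x_k)|\le CN^{-1}|\#(I)-nP(X\in I)|$ for $I=(x_k\wedge x_0,\,x_k\vee x_0]$.

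For the other two we apply Lemma 19, so only the centering constants need to be bounded. For $S_k$, the inequality $|r(u)-r(t)|\le Ca$ on $[t-2a,t+2a]$ gives

$$\Big|n\int_{J_k\times\mathbb R}(y-m_0)\,dH\Big|\le\frac{CNa}M.$$

For $A_k$, the Cauchy–Schwarz inequality and (17) give

$$\sum_k\Big(n\int_{J_k\times\mathbb R}w\,dH\Big)^2\le n^2\,\frac{4a}M\int_Bw^2\,dH\le\frac{CN^2}M.$$

This proves (25).

Take expectations in (24) and apply the Cauchy–Schwarz inequality to the first sum:

$$E|R_n|\le C\Big\{\Big(\frac MN\Big)^{1/2}\Big(N+\frac{N^2a^2}M\Big)^{1/2}+1+\frac NM\Big\}\le C\Big(M^{1/2}+aN^{1/2}+\frac NM\Big).$$

The choice of $M$ finishes the proof. ∎

**LEMMA 26.** *$T_n$ converges in law to $\mathcal N(0,\sigma_0^2)$.*

**PROOF.** Write $T_n=\sum_{j\le n}g(Z_j)$, where $g(z)=N^{-1/2}(y-m_0)\kappa(x)$. Then $|g|\le CN^{-1/2}w1_B$. Substitute $F(x)=t-au$ and use (3), (4), (17), the Taylor expansion of $r$ at $t$, and the fact that $t$ is a Lebesgue point of $v$. This gives

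$$n\int g\,dH=N^{1/2}\int\{r(t-au)-r(t)\}K(u)\,du=O(N^{1/2}a^2)\to0,$$

$$n\int g^2\,dH=\int\big[v(t-au)+\{r(t-au)-r(t)\}^2\big]K^2(u)\,du\to\sigma_0^2,$$

$$n\int|g|^{2+\delta}\,dH=O(N^{-\delta/2})\to0.$$

Fix $s\in\mathbb R$, on which constants may now depend, and let $\psi=\int e^{\mathrm isg}\,dH$. Since $|e^{\mathrm i\theta}-1-\mathrm i\theta+\theta^2/2|\le|\theta|^{2+\delta}$, we have $n(\psi-1)\to-s^2\sigma_0^2/2$. Therefore $\psi^n\to e^{-s^2\sigma_0^2/2}$, and it remains to compare $Ee^{\mathrm isT_n}$ with $\psi^n$.

Let $\zeta_j=e^{\mathrm isg(Z_j)}$ and $\Pi_j=\zeta_1\cdots\zeta_j$, with $\Pi_j=1$ for $j\le0$. Write $\operatorname{Cov}(\xi,\eta)=E\xi\eta-E\xi\,E\eta$ for complex variables. From the identity $E\Pi_n-\psi^n=\sum_j\psi^{n-j}(E\Pi_j-\psi E\Pi_{j-1})$ and $|\psi|\le1$ we get

$$|Ee^{\mathrm isT_n}-\psi^n|\le\sum_{j=1}^n|E\zeta_j-\psi|+\sum_{j=1}^n|\operatorname{Cov}(\Pi_{j-1},\zeta_j)|.\tag{27}$$

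The first sum is $O(N^{-1/2})$ by Lemma 14, because

$$|E\zeta_j-\psi|=\Big|\int(e^{\mathrm isg}-1)\,d(H_j-H)\Big|\le CN^{-1/2}\epsilon_j.$$

For the second sum let $q=\lceil n^{1/5}\rceil$ and split

$$\operatorname{Cov}(\Pi_{j-1},\zeta_j)=\operatorname{Cov}(\Pi_{j-q},\zeta_j)+\operatorname{Cov}(\Pi_{j-1}-\Pi_{j-q},\,\zeta_j-1).$$

By (1), the first covariance on the right has modulus at most $2\beta(q)$. In the second we use

$$|\Pi_{j-1}-\Pi_{j-q}|\le|s|\sum_k|g(Z_k)|,\qquad|\zeta_j-1|\le|s|\,|g(Z_j)|,$$

where $k\ge1$ runs over $j-q<k<j$. With $c_j=E|g(Z_j)|$, the modulus of that covariance is at most

$$s^2\sum_k\big\{E|g(Z_k)g(Z_j)|+c_kc_j\big\}\le s^2\sum_k\Big\{\int|g\otimes g|\,d|\Gamma_{k,j}|+2c_kc_j\Big\}.$$

By (17), $c_j\le CN^{-1/2}(a+\epsilon_j)$. Summing over $j\le n$ therefore yields

$$\sum_{j=1}^n|\operatorname{Cov}(\Pi_{j-1},\zeta_j)|\le2n\beta(q)+\frac CN\Big\{\Delta_n+nqa^2+2qa\sum_j\epsilon_j+\Big(\sum_j\epsilon_j\Big)^2\Big\}.\tag{28}$$

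The right side is at most $2n\beta(q)+C(\Delta_n/N+qa+1/N)$. Here $n\beta(q)\to0$ by (8) and $\Delta_n/N\to0$ by (18). By (4), $1/N\to0$ and $qa\le2(na^5)^{1/5}\to0$.

Thus both sums in (27) tend to zero, and Lévy's continuity theorem proves the lemma. ∎

By Lemmas 22 and 23, $N^{1/2}\{\tilde m_n(x_0)-m(x_0)\}-T_n\to0$ in probability. Lemma 26 now gives (10). Since $F$-almost every point is regular, Theorem 7 is proved. ∎
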